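# What a Draft Score Must Get Right: Log-Loss and Budget-Uniform Guarantees for Tree Speculative Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Draft trees are built from scores fitted to next-token labels, but they are judged by the number of verification passes in a whole generation. We determine which score errors control this number, for exact-match verification and proposers that observe only the verified text. Our upper bounds use a *planner*, which replaces best-first allocation by a weighted tree objective. On any text, if the planner needs $M$ passes and a rival needs $m<M$, then one of two explicit one-parameter recalibrations lowers the score's log-loss by at least $(M-m)^2/(8(M+m))$. It follows that the planner's expected number of passes is at most $\mathrm{OPT}+7\sqrt{\mathrm{OPT}\cdot H}+24H$, where $H$ is the total squared Hellinger error of the next-token scores. The order is optimal, and the constants do not depend on budget, vocabulary, or length. Conversely, an additive next-token error measure guarantees near-optimal speed uniformly over budgets only if it dominates a multiple of the squared Hellinger distance. A proper loss gives such a guarantee if and only if its excess dominates a multiple of the excess log-loss. Exact planning can take exponential time, but for each fixed $\varepsilon$ a polynomial-time variant satisfies a bound of the same form with leading term $(1+\varepsilon)\mathrm{OPT}$.

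## 1 Introduction

A speculative decoder guesses continuations and has the target model check them in parallel (Leviathan et al., 2023; Chen et al., 2023). Tree-based decoders check $K$ guessed nodes per pass (Miao et al., 2024). They choose these nodes by scores from a draft model (Li et al., 2024) or from retrieval statistics (Oliaro et al., 2025; Marzollo et al., 2026).

Anonymous (2026) asks which properties of a score make this choice a good one. That paper shows that correct sibling rankings are insufficient, bounds the loss of one round by edge errors summed along paths, and fits a scorer, CalTree, on replayed generations. It also states what remains open. Its bound is sufficient but not necessary, it covers a single round at a fixed budget, and it gives no statistical guarantee for a fitted scorer. We take up the question for the quantity that systems report: *which errors in a score determine the cost of a whole generation?*

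**Passes and accepted tokens behave differently.** An error on the first edge of a long copy run changes the expected number of accepted tokens by up to $K$ times the error. Yet missing the run costs only one pass, because the next round can draft it. Good rounds also need not add up to a good generation. A tree-layout result of Alstrup et al. (2002, Theorem 1) implies that best-first allocation with *exact* probabilities can use $\Omega(\log K/\log\log K)$ times the optimal number of passes. A theory of passes therefore needs its own allocator and its own error measure.

**A score forecasts its own cost.** We attach a *toll* to every prefix. Under the score, no tree collects more expected toll than it costs, and the planner's trees collect exactly what they cost. A rival that beats the planner on a text must therefore reveal a wrong forecast, for its own trees or for the planner's. We turn that discrepancy into a better next-token predictor.

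**Contributions.** All results concern exact-match verification and proposers that observe only the verified text.

- **Certificate.** On every text, a faster rival yields an explicit reduction in log-loss. No assumption is made on the text (Theorem 1).
- **Sufficiency.** Hellinger error bounds the planner's excess cost at the optimal order, for every budget and for latency costs (Theorem 2, Proposition 1).
- **Necessity.** We characterize the additive error measures and the proper losses that guarantee near-optimal speed uniformly over budgets. The negative part holds for every allocator (Theorem 3).
- **Learning and planning.** We give a finite-sample guarantee for a Bayesian mixture scorer and a polynomial-time approximation scheme for fixed budgets. We also show, nonconstructively, that one score can nearly match finitely many rivals on every text, each at its own budget (Section 3).

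## 2 What a whole generation needs from its scores

### 2.1 Setup

Fix a prompt, a datastore, and a finite vocabulary $V$ with $|V|\ge2$. Let $\mathcal X$ be a finite, nonempty, prefix-closed set of *unfinished prefixes*, given for example by an end token and a length limit. Generation stops at the first prefix outside $\mathcal X$, which is the *text* $y$. We write $x\prec y$ for its proper prefixes.

A *draft tree at $x$* is a set $T\subseteq\mathcal X$ of extensions of $x$ that contains $x$ and the parent of each of its other nodes. A pass with $T$ advances along $y$ from $x$ to the first prefix outside $T$. We call this *exact-match verification*. It describes greedy decoding, and also sampling a token from the target and looking it up in the tree. Let $T_u$ be the subtree of $T$ rooted at $u$, which is empty if $u\notin T$.

A *cost* assigns $c(T)\in(0,1]\cup\{\infty\}$ to each tree. Trees of finite cost are *admissible*. We set $c(\emptyset)=0$ and require that one-node trees be admissible and that

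$$c(T_u)\le c(T). \tag{1}$$

*Budget $K$* is the cost that equals $1$ on trees with at most $K\ge 1$ non-root nodes and $\infty$ otherwise. Other examples are latencies that are nondecreasing in tree size, scaled so that the largest admissible latency is $1$. One may also cap depth and fan-out, or restrict the children of each prefix $x$ to a retrieved set $A(x)$.

A *proposer* $\pi$ maps each $x\in\mathcal X$ to an admissible tree at $x$. A randomized proposer is a mixture of proposers. Let $C_\pi(y)$ be the total cost of generating $y$; at budget $K$ this is the number of passes.

A *score* $q$ gives a next-token distribution $q_x=q(\cdot\mid x)$ at every $x\in\mathcal X$. Multiplying along paths defines $q(u\mid x)$ and a law $q(y)$ on texts. The true law $p$, where one is needed, is the sampling law or the proposer's uncertainty about the greedy output. Define

$$\mathrm{OPT}=\min_\pi \mathbb E_p C_\pi,\qquad H=\mathbb E_{y\sim p}\sum_{x\prec y}h^2(p_x,q_x),\qquad h^2(P,Q)=\sum_{a\in V}\Big(\sqrt{P(a)}-\sqrt{Q(a)}\Big)^2 .$$

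The excess log-loss of $q$ is $\mathrm{KL}(p\Vert q)$, and $H\le \mathrm{KL}(p\Vert q)$.

### 2.2 Tolls make the optimal tree a weighted sum

For $\delta:\mathcal X\to[0,\infty)$, define the *credit* of a tree $T$ at $x$ by

$$f(T)=\sum_{u\in T}q(u\mid x)\,\delta(u),\qquad f(\emptyset)=0 .$$

We call $\delta$ a *toll* for $(q,c)$ if $f(T)\le c(T)$ for every tree.

**Lemma 1** (Tolls). *The recursion*

$$\delta(x)=\min_{T\text{ at }x}\Big[c(T)-\sum_{u\in T\setminus\{x\}}q(u\mid x)\,\delta(u)\Big] \tag{2}$$

*defines a toll. For any toll and any proposer, $\mathbb E_qC_\pi\ge\mathbb E_q\sum_{x\prec y}\delta(x)$. Equality holds if all of the proposer's trees satisfy $f(T)=c(T)$.*

A *planner* for $(q,c)$ is a proposer that always chooses a minimizer in (2), so its trees satisfy $f(T)=c(T)$. Unless stated otherwise, $\delta$ denotes the toll (2).

At budget $K$, the planner maximizes the sum of path probabilities weighted by tolls. Best-first allocation maximizes the same sum with constant weights. Lemma 1 is a dual form of the tree-packing dynamic program of Gil & Itai (1999). We use it to analyze the planner when $q$ is wrong.

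### 2.3 A faster rival exposes a log-loss improvement

While a proposer $\pi$ generates a text, each unfinished prefix $x$ of that text lies in the tree $T$ of exactly one pass. Call $S^\pi(x)=T_x$ the *live tree* at $x$. It depends only on $\pi$ and $x$. The feature

$$\phi^\pi(a\mid x)=f\big(S^\pi(x)_{xa}\big)\in[0,1]$$

is the credit that remains if the next token is $a$. For $|\theta|<1$, recalibrate the score along this feature:

$$q^{\pi,\theta}(a\mid x)=q(a\mid x)\,R^{\pi,\theta}(a\mid x),\qquad R^{\pi,\theta}(a\mid x)=\frac{1+\theta\,\phi^\pi(a\mid x)}{1+\theta\sum_b q(b\mid x)\,\phi^\pi(b\mid x)} .$$

The *gain* of this recalibration on a text is $G^{\pi,\theta}(y)=\sum_t\ln R^{\pi,\theta}(y_t\mid y_{<t})$. When $q(y)>0$, the gain is the reduction in log-loss.

**Theorem 1** (Log-loss certificate). *Fix any cost and score. Let $\rho$ be a planner, $\pi$ any proposer, and $y$ any text. Put $M=C_\rho(y)$ and $m=C_\pi(y)$. For every $\theta\in(0,1)$,*

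$$(1+\theta)\,G^{\pi,\theta}(y)+(1-\theta)\,G^{\rho,-\theta}(y)\;\ge\;\theta(M-m)-\theta^2(M+m). \tag{3}$$

*In particular, if $M>m$ and $\theta=(M-m)/(2(M+m))$, then*

$$\max\big\{G^{\pi,\theta}(y),\,G^{\rho,-\theta}(y)\big\}\;\ge\;\frac{(M-m)^2}{8(M+m)} .$$

This gives a notion of calibration that suffices for speed. If neither one-parameter fit improves the log-loss appreciably per pass, the rival cannot be appreciably faster. The only labels involved are the next tokens at true prefixes, and $q$ need not be close to any true law.

The proof also allows tolls that are not computed exactly. For any toll, and any proposer $\rho$ whose trees satisfy $f(T)\ge\alpha c(T)$, inequality (3) holds with $\alpha M$ in place of $M$.

### 2.4 Hellinger errors control the number of passes

**Theorem 2** (Whole-generation regret). *For every cost, score $q$, law $p$, and planner $\rho$ for $q$,*

$$\mathbb E_pC_\rho\le \mathrm{OPT}+7\sqrt{\mathrm{OPT}\cdot H}+24H .$$

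*With $L=\mathrm{KL}(p\Vert q)$, also $\mathbb E_pC_\rho\le \mathrm{OPT}+4\sqrt{\mathrm{OPT}\cdot L}+8L$.*

Thus an error of $\varepsilon^2\le1$ per optimal pass costs an $O(\varepsilon)$ fraction of the speed, however long the accepted runs are. Each position contributes its error once, regardless of how many draft nodes lie below it. Since $H$ does not involve the cost, one accuracy measurement serves all budgets and latency curves.

**Corollary 1** (Retrieved candidates). *If admissible trees use only children in $A(x)$ at each prefix $x$, then the first bound of Theorem 2 holds with all tokens outside $A(x)$ merged into one outcome in $h^2(p_x,q_x)$.*

It therefore suffices to estimate the retrieved tokens and the missing mass. Normalizing over retrieved siblings sets the missing mass to zero, which makes the merged error at least the true missing mass. This is consistent with the loss that Anonymous (2026) measures after such normalization.

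**Proposition 1** (Optimal order). *For every $\xi>0$ there are a vocabulary, a set $\mathcal X$, a budget, and a score with the following property. Every randomized proposer has expected cost at least $\big(1+(\sqrt\xi+\xi)/50\big)\mathrm{OPT}$ under some law with $H\le\xi\cdot\mathrm{OPT}$. For $\xi\le1$, any budget and a binary vocabulary suffice.*

### 2.5 Only proper losses that dominate log-loss certify speed

Fix $V$. An *error measure* is a function $d(P,Q)\in[0,\infty]$ of two next-token distributions with $d(P,P)=0$. Its total over a generation is $D_d=\mathbb E_p\sum_{x\prec y}d(p_x,q_x)$.

An *allocator* maps $(\mathcal X,K,q)$ to a randomized proposer with budget $K$. We say that $d$ *certifies speed* if, for every $\varepsilon>0$, there are $\eta>0$ and an allocator such that, for all $\mathcal X,K,q,p$,

$$D_d\le\eta\cdot\mathrm{OPT}\quad\Longrightarrow\quad\text{expected passes}\le(1+\varepsilon)\,\mathrm{OPT}.$$

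A loss $\ell(Q,a)\in(-\infty,\infty]$, finite whenever $Q(a)>0$, is *proper* if its *excess* $d(P,Q)=\mathbb E_{a\sim P}[\ell(Q,a)-\ell(P,a)]$ is always nonnegative.

**Theorem 3** (Characterization).

*(a) An error measure $d$ certifies speed if and only if $d\ge\kappa h^2$ for some $\kappa>0$. If there is no such $\kappa$, then for every $\eta>0$ there is a triple $(\mathcal X,K,q)$ on which every randomized proposer needs at least $(2-\eta)\mathrm{OPT}$ expected passes under some law with $D_d\le\eta$.*

*(b) The excess $d$ of a proper loss certifies speed if and only if $d\ge\kappa\,\mathrm{KL}$ for some $\kappa>0$.*

On distributions of full support, the condition in (b) says that the loss is a positive multiple of log-loss plus another proper loss. No smoothness is assumed. Three consequences follow.

- No bounded proper loss certifies speed. This rules out the Brier and spherical scores.
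- Total variation certifies speed, since $h^2\le2\,\mathrm{TV}$. Being bounded, it cannot be the excess of a proper loss.
- The sum of binary log-losses over all outcomes certifies speed, because each binary excess is at least $(\sqrt{P(a)}-\sqrt{Q(a)})^2$. Omitting one outcome can break this. For $P=(\frac12,\frac12,0)$ and $Q=(\frac12-\alpha,\frac12-\alpha,2\alpha)$, the first two terms have excess $O(\alpha^2)$, while $h^2\ge2\alpha$.

The last point suggests giving per-candidate classifiers such as CalTree an explicit "none of the candidates" outcome. These negative statements concern guarantees that are uniform in $K$, and their instances can have very large budgets.

## 3 Learning scores and planning trees

**Learning from replays.** Suppose that prompt–text pairs are drawn independently from a fixed law, that scores are defined for every prompt, and that $\mathrm{OPT}$ and $\mathrm{KL}$ are averaged over prompts. Let $\mathcal Q$ be a finite class of positive scores.

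Given $n$ replays, draw $r$ uniformly from $\{0,\dots,n\}$. Let $\widehat q$ be the mixture of the text laws in $\mathcal Q$, weighted by their likelihoods on the first $r$ replays. This is a randomized form of the progressive mixture (Yang & Barron, 1999).

**Corollary 2** (Statistical guarantee). *Put $L=\min_{q\in\mathcal Q}\mathrm{KL}(p\Vert q)+\ln|\mathcal Q|/(n+1)$. For every cost, a planner for $\widehat q$ has expected cost at most $\mathrm{OPT}+4\sqrt{\mathrm{OPT}\cdot L}+8L$ on a fresh request.*

**Competing without an accurate model.** A small retrieval scorer may be far from the true law, and then Corollary 2 says little. Theorem 1 still applies.

Fix rivals $\pi_1,\dots,\pi_N$ with costs $c_1,\dots,c_N$, such as source discounts tuned separately at each budget. Inequality (3) adds over a corpus of replays. Suppose that some rival has corpus cost $m$ and the corresponding planner has cost at least $(1+\varepsilon)m$, with $\varepsilon\le1$. Then one recalibration lowers the corpus log-loss by at least $\varepsilon^2m/24$.

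Starting from a positive score, repeated recalibration must therefore stop, with every planner within a factor $1+\varepsilon$ of its rival on that corpus. A fixed-point argument gives a guarantee on all texts at once.

**Theorem 4** (One score for all listed budgets). *For every positive score $q_0$, pairs $(c_i,\pi_i)_{i\le N}$, and $\varepsilon\in(0,2]$, there is a single score $q$ with the following properties on every text $y$.*

1. *The log-loss of $q$ exceeds that of $q_0$ by at most $\ln2$.*
2. *For each $i$, a mixture of planners for $(q,c_i)$, chosen independently of $y$, has expected $c_i$-cost at most*
$$(1+\varepsilon)\,C_{\pi_i}(y)+\frac{16\ln(4N)}{\varepsilon}.$$

So predicting well and matching budget-specific tuning are compatible, up to one bit of log-loss over the whole text and the displayed overhead. The theorem asserts existence and does not supply an efficient fitting procedure.

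**Planning with bounded lookahead.** At budget $K$, recursion (2) is a tree knapsack that takes $O(|V|K^2)$ operations per prefix. There can be exponentially many prefixes, but it is enough to examine a bounded region.

**Proposition 2** (Approximation scheme). *For every budget $K$, score $q$, and $\varepsilon\in(0,1]$, there is a deterministic proposer that satisfies, for every law $p$,*

$$\text{expected passes}\le(1+\varepsilon)\,\mathrm{OPT}+10\sqrt{\mathrm{OPT}\cdot H}+32H .$$

*It uses $(K|V|)^{O(1/\varepsilon)}$ arithmetic operations and queries to $q$ and $\mathcal X$ per pass.*

## 4 Related work

**Guarantees for draft trees.** Maximizing the sum of path probabilities is optimal for the accepted length of one round (Chen et al., 2024; Pankratov & Alistarh, 2025). Anonymous (2026) and Lee & Eo (2026) bound the one-round loss from inaccurate probabilities.

Pankratov & Alistarh (2025) and Pan (2026) relate accepted length to cross-entropy as the budget tends to infinity. The former assume independence across prefixes, and the latter assumes a probability floor and a cross-entropy rate. Our bounds compare with the optimal total cost at every finite budget and allow deterministic copy runs. Pan also shows that cross-entropy can misorder two imperfect drafters at small budgets. This is compatible with Theorem 2, which bounds the distance from the optimum and does not order scores.

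Liu et al. (2026) select drafters online, with regret measured in acceptance probability or accepted length. Theorem 4 concerns total cost and obtains all of its proposers from one predictive distribution.

**Tree layout.** With a known law and a fixed budget, minimizing passes is the problem of packing a tree into memory blocks (Gil & Itai, 1999; Alstrup et al., 2002). Those algorithms read the whole tree and take its probabilities as correct.

**Calibration and log-loss.** Using one test for a predictor's own decisions and one for a rival's follows decision calibration and omniprediction (Zhao et al., 2021; Gopalan et al., 2022; 2023). Repeated recalibration follows Hébert-Johnson et al. (2018). The fixed point in Theorem 4 follows the idea of neutral measures and defensive forecasting (Levin, 1976; Vovk et al., 2005).

Foster & Krishnamurthy (2021) and Foster et al. (2024) derive small-cost and horizon-free decision bounds from log-loss, in terms of the range of the total cost or reward. Here that range grows with the text. The credit supplies a test in $[0,1]$ that telescopes over each pass, which removes this dependence. Painsky & Wornell (2020) show that the excess log-loss dominates that of a broad class of proper losses. Theorem 3(b) shows that certifying speed requires the reverse domination.

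## 5 Conclusion

Under exact-match verification, the squared Hellinger distance is, up to a constant, the weakest additive next-token error measure that guarantees a near-optimal number of passes uniformly over budgets. Log-loss is the weakest proper loss that does so. The positive results follow from one inequality that holds on every text: a rival that beats the planner yields an explicit improvement of the score.

**Limitations.** The upper bounds concern planners, not best-first allocation. The exponent in Proposition 2 is too large for serving, and our costs exclude the time to build trees. The model does not cover rejection sampling of random drafts or the use of target outputs at rejected nodes. Candidate restrictions must satisfy (1), which may require a retriever to retain unused continuations. We report no experiments.

## A Proofs

**Conventions.** Logarithms are natural, and outcomes of probability zero contribute zero to expectations. For a tree $T$ at $x$, the definition of credit gives

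$$f(T)=\delta(x)+\sum_a q(a\mid x)\,f(T_{xa}). \tag{4}$$

**Lemma 1.** Use induction from the longest prefixes. Suppose that $f\le c$ for all trees rooted at proper extensions of $x$. For a tree $T$ at $x$, the sum in (2) equals $\sum_aq(a\mid x)f(T_{xa})$. By the induction hypothesis and (1), this is at most $c(T)$. Hence $\delta(x)\ge0$, and $\delta(x)$ is finite because $\{x\}$ is admissible. By (2), $f(T)\le c(T)$ for every tree at $x$, with equality exactly for the minimizers.

Now take any toll and any proposer. Whether a pass starts at a prefix $x$ of the text is determined by $x$. Given such a start with tree $T$, the expected sum of tolls over the prefixes of $y$ in $T$ is $f(T)$. The passes partition the unfinished prefixes of $y$. Thus $\mathbb E_q\sum_{x\prec y}\delta(x)$ is the expected sum of the credits of the trees used. Comparing each credit with its cost proves both remaining claims. □

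**Theorem 1.** Let $x_0,\dots,x_{n-1}$ be the proper prefixes of $y$. Put $\delta_t=\delta(x_t)$ and $\Delta=\sum_t\delta_t$. Fix any proposer $\sigma$ and any $\vartheta\in(-1,1)$. Write

$$f_t=f(S^\sigma(x_t)),\qquad \phi_t=\phi^\sigma(y_{t+1}\mid x_t),$$

and let $F_\sigma$ be the sum of the credits of the trees that $\sigma$ uses on $y$. Live trees are admissible by (1). By (4), $\sum_bq(b\mid x_t)\phi^\sigma(b\mid x_t)=f_t-\delta_t$. Therefore $f_t$, $\phi_t$, and $f_t-\delta_t$ all lie in $[0,1]$, and

$$G^{\sigma,\vartheta}(y)=\sum_t\ln\frac{1+\vartheta\phi_t}{1+\vartheta f_t}+\sum_t\ln\frac{1+\vartheta f_t}{1+\vartheta(f_t-\delta_t)} .$$

Within a pass, $\phi_t=f_{t+1}$ at every step except the last, where $\phi_t=0$. Over a pass with tree $T$, the first sum thus telescopes to $-\ln(1+\vartheta f(T))\ge-\vartheta f(T)$.

For the second sum, $\ln z\ge1-1/z$ gives

$$\ln\frac{1+\vartheta f_t}{1+\vartheta(f_t-\delta_t)}\ge\frac{\vartheta\delta_t}{1+\vartheta f_t}\ge\frac{\vartheta\delta_t}{1+\vartheta}.$$

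The last step holds for both signs of $\vartheta$, because the difference is $\vartheta^2\delta_t(1-f_t)/((1+\vartheta f_t)(1+\vartheta))\ge0$. Hence

$$(1+\vartheta)\,G^{\sigma,\vartheta}(y)\ge\vartheta\Delta-\vartheta(1+\vartheta)F_\sigma .$$

Add this inequality for $(\sigma,\vartheta)=(\pi,\theta)$ and for $(\sigma,\vartheta)=(\rho,-\theta)$. The terms in $\Delta$ cancel, so the left side of (3) is at least

$$\theta(1-\theta)F_\rho-\theta(1+\theta)F_\pi .$$

Since $F_\rho=M$ and $F_\pi\le m$, we obtain (3). If only $f\ge\alpha c$ is known for the trees of $\rho$, use $F_\rho\ge\alpha M$.

Finally, the left side of (3) is at most twice the larger gain. At the stated $\theta$, the right side equals $(M-m)^2/(4(M+m))$. □

The next lemma is a variational form of a standard comparison between KL divergence and Hellinger distance (Birgé & Massart, 1998).

**Lemma 2** (Bounded recalibration). *Let $P,Q$ be distributions and $\lambda\ge0$. If $0\le R(a)\le e^\lambda$ and $\sum_aQ(a)R(a)=1$, then $\sum_aP(a)\ln R(a)\le(2+\lambda)\,h^2(P,Q)$.*

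*Proof.* Put $\Gamma=2+\lambda$. Since $\sum_aQ(a)(R(a)-1)=0$, it suffices to show for each coordinate that

$$P\ln R-Q(R-1)\le\Gamma\big(\sqrt P-\sqrt Q\big)^2 .$$

This is immediate if $R=0$. Otherwise it says that $(\Gamma-\ln R)P-2\Gamma\sqrt{PQ}+(\Gamma+R-1)Q\ge0$. Both diagonal coefficients are positive. It is therefore enough that their product be at least $\Gamma^2$, which is equivalent to

$$\Gamma\,(R-1-\ln R)\ge(R-1)\ln R .$$

Note that $R-1-\ln R\ge0$. For $R\le1$, use $\Gamma\ge2$ and $\ln R\le2(R-1)/(R+1)$. For $R=e^s\ge1$, use $\Gamma\ge2+s$; the inequality then reduces to $e^s\ge1+s+s^2/2$. □

**Theorem 2.** Let $\pi$ be optimal for $p$, and put $m=\mathrm{OPT}$ and $M=\mathbb E_pC_\rho$. Assume that $z=M-m>0$, and set $\theta=z/(2(M+m))\le\frac12$.

Both ratios $R^{\pi,\theta}$ and $R^{\rho,-\theta}$ are at most $2$. Applying Lemma 2 at each prefix shows that both expected gains are at most $(2+\ln2)H\le3H$. The expectation of (3) gives

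$$\frac{z^2}{4(z+2m)}\le6H .$$

Thus $z^2\le24Hz+48Hm$, and so $z\le24H+\sqrt{48Hm}\le24H+7\sqrt{Hm}$.

For the second bound, $q_xR$ is a distribution, so $\sum_ap_x(a)\ln R(a\mid x)\le\mathrm{KL}(p_x\Vert q_x)$. Both expected gains are therefore at most $L$. This gives $z^2\le8Lz+16Lm$, and so $z\le8L+4\sqrt{Lm}$. □

**Corollary 1.** Both features vanish outside $A(x)$, so both ratios $R$ are constant there. In the preceding proof, apply Lemma 2 to the merged distributions. □

**Proposition 1.** Suppose first that $\xi\le1$. Take any $K$, let $V=\{0,1\}$, and let $\mathcal X=\{a^j:a\in V,\ 0\le j\le K\}$. The score draws the first token uniformly and then repeats it. Two laws do the same, except that their first-token probabilities are $\frac12\pm\gamma$, where $\gamma=\sqrt\xi/2$.

Finishing in one pass requires spending the whole budget on the correct run, and two passes always suffice. Both laws therefore have $\mathrm{OPT}=\frac32-\gamma\ge1$. They also have $H\le\sum_a(P(a)-Q(a))^2/Q(a)=4\gamma^2=\xi$, where $P$ and $Q$ are the first-token distributions. Every proposer has average cost at least $\frac32$ over the two laws. Under one of them its ratio is at least $1+\sqrt\xi/3$.

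For $1\le\xi\le12$, use the instance for $\xi=1$. Its ratio is at least $\frac43$.

For $\xi\ge12$, let $K=|V|=\lfloor\xi/2\rfloor-1$. Let $\mathcal X$ contain all strings of length at most $K$, and let $q$ be uniform. Each point mass on a text has $\mathrm{OPT}=1$ and $H\le2(K+1)\le\xi$, and these point masses average to $q$. The constant $\delta=\frac12$ is a toll for $q$, because each non-root node has probability at most $1/K$. By Lemma 1, every proposer has average cost at least $(K+1)/2\ge1+\xi/8$.

In all three ranges the ratio is at least $1+(\sqrt\xi+\xi)/50$. □

**Theorem 3(a).** *If.* When $d\ge\kappa h^2$ and $D_d\le\eta\,\mathrm{OPT}$, we have $H\le(\eta/\kappa)\mathrm{OPT}$. Theorem 2 gives the claim for small enough $\eta$.

*Only if.* Suppose that no positive constant works. Fix an integer $b\ge4$ and a number $\kappa>0$. Choose $P,Q$ with $d(P,Q)<\kappa h^2$, where $h^2=h^2(P,Q)\in(0,2]$. Put

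$$n=\lceil4\ln b/h^2\rceil,\qquad A=\{w\in V^n:P^n(w)>Q^n(w)\}.$$

Then

$$P^n(A^c)+Q^n(A)=\sum_w\min\{P^n(w),Q^n(w)\}\le\sum_w\sqrt{P^n(w)Q^n(w)}=(1-h^2/2)^n\le b^{-2}.$$

Each text begins with a *head* of $b$ blocks of $n$ tokens. The score uses $Q$ throughout the head. For $j\le b$, the law $p_j$ uses $P$ in block $j$ and $Q$ in the other blocks. After the head, the score and all laws emit a fixed token $0$ with probability one. Thus, for every $p_j$,

$$D_d=n\,d(P,Q)\le\kappa(4\ln b+2).$$

Let $A_j$ be the set of heads in which block $j$, and no other block, belongs to $A$. These sets are disjoint, and a union bound gives $p_j(A_j)\ge1-1/b$.

Let $B$ be the number of strings of length at most $bn$, and put all of them in $\mathcal X$. For each $j$ and each $z\in A_j$, also put in $\mathcal X$ the *tail* $\{z0^i:1\le i\le\lceil Bp_j(z)\rceil\}$. Set $K=3B$.

The tails of $A_j$ contain at most $B+|A_j|\le2B$ nodes. One tree can hold them together with all strings of length at most $bn$. Any other tail has at most $B$ nodes and takes one more pass. Hence $\mathrm{OPT}\le1+1/b$ under $p_j$.

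Now consider any first tree. Let $E_j\subseteq A_j$ be the heads whose entire tails it contains. The tails are disjoint, so $B\sum_jp_j(E_j)\le3B$. Under $p_j$, the tree finishes the text with probability at most $p_j(E_j)+1/b$. The average of this over $j$ is at most $4/b$, also when the tree is random.

Under some $p_j$, the proposer therefore needs at least

$$2-4/b\ \ge\ (2-6/b)\,\mathrm{OPT}$$

expected passes. Choose $b\ge6/\eta$ and then $\kappa\le\eta/(4\ln b+2)$. Since $\mathrm{OPT}\ge1$, this also shows that $d$ does not certify speed. □

**Theorem 3(b).** Since $\mathrm{KL}\ge h^2$, sufficiency follows from (a). For necessity, (a) gives $d\ge\kappa h^2$. We show that properness strengthens this to $d\ge(\kappa/4)\mathrm{KL}$.

Fix $P,Q$ with $d(P,Q)<\infty$, and discard the tokens at which both vanish. Put $Q_s=Q+s(P-Q)$. For integers $k\ge2$ and $0\le j\le k-2$, define

$$g_j(s)=\mathbb E_{a\sim Q_s}\big[\ell(Q_{j/k},a)-\ell(Q_{(j+1)/k},a)\big].$$

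This function is finite and affine on $[0,1]$. Properness gives $g_j(j/k)\le0$, and

$$g_j((j+1)/k)=d(Q_{(j+1)/k},Q_{j/k})\ge\kappa\,h^2(Q_{j/k},Q_{(j+1)/k}).$$

Extrapolating to $s=1$ yields $g_j(1)\ge(k-j)\,\kappa\,h^2(Q_{j/k},Q_{(j+1)/k})$. The values $g_j(1)$ sum to $d(P,Q)-d(P,Q_{(k-1)/k})\le d(P,Q)$. Therefore

$$d(P,Q)\ge\frac\kappa k\sum_{j=0}^{k-2}\Big(1-\frac jk\Big)\sum_a\frac{(P(a)-Q(a))^2}{\big(\sqrt{Q_{j/k}(a)}+\sqrt{Q_{(j+1)/k}(a)}\big)^2}.$$

Let $k\to\infty$. By Fatou's lemma,

$$d(P,Q)\ge\frac\kappa4\int_0^1(1-s)\sum_a\frac{(P(a)-Q(a))^2}{Q_s(a)}\,ds=\frac\kappa4\,\mathrm{KL}(P\Vert Q).$$

The equality holds because the integral for coordinate $a$ is $P(a)\ln(P(a)/Q(a))-P(a)+Q(a)$, including the cases in which one probability is zero. □

**Corollary 2.** Let $\widehat q_r$ be the mixture after $r$ replays, and let $y^1,\dots,y^{n+1}$ be independent replays. All probabilities are conditional on their prompts. The product of the successive predictions is the average likelihood over $\mathcal Q$. Hence, for every $q\in\mathcal Q$,

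$$\sum_{r=0}^n\mathbb E\,\mathrm{KL}(p\Vert\widehat q_r)=\mathbb E\ln\frac{\prod_ip(y^i)}{|\mathcal Q|^{-1}\sum_{q'\in\mathcal Q}\prod_iq'(y^i)}\le(n+1)\,\mathrm{KL}(p\Vert q)+\ln|\mathcal Q| .$$

So $\mathbb E\,\mathrm{KL}(p\Vert\widehat q)\le L$. Apply the second bound of Theorem 2 for each prompt and each value of $\widehat q$, and average using Cauchy–Schwarz. □

**Theorem 4.** We use Kakutani's theorem: a correspondence from a nonempty compact convex subset of a Euclidean space to itself has a fixed point if its graph is closed and its values are nonempty and convex.

Put $\theta=\varepsilon/4\le\frac12$. Identify positive scores with their laws on the finite set of texts. Consider tuples $(q,\nu_1,\dots,\nu_N)$, where $q$ is a law with $q\ge q_0/2$ and $\nu_i$ is a distribution on the finitely many $c_i$-admissible proposers. These tuples form a nonempty compact convex set.

Send such a tuple to all $(q',\nu_1',\dots,\nu_N')$ in which each $\nu_i'$ is supported on planners for $(q,c_i)$ and

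$$q'=\frac12q_0+\frac1{4N}\sum_{i=1}^N\Big(q^{\pi_i,\theta}+\mathbb E_{\rho\sim\nu_i}\,q^{\rho,-\theta}\Big).$$

The $i$-th term uses the toll (2) for $(q,c_i)$. Each recalibrated score is a law on texts, so $q'$ is a law with $q'\ge q_0/2$.

On this domain the next-token probabilities are continuous in $q$. The tolls are continuous by (2), and so $q'$ is continuous in the tuple. Being a planner is the closed condition that $f(\rho(x))=c_i(\rho(x))$ for all $x$. The correspondence thus has a closed graph and nonempty convex values.

At a fixed point, $q\ge q_0/2$, which is the first claim. Also, for every $y$ and $i$,

$$q^{\pi_i,\theta}(y)\le4Nq(y),\qquad \mathbb E_{\rho\sim\nu_i}\,q^{\rho,-\theta}(y)\le4Nq(y).$$

Hence $G^{\pi_i,\theta}(y)\le\ln(4N)$, and Jensen's inequality gives $\mathbb E_{\rho\sim\nu_i} G^{\rho,-\theta}(y)\le\ln(4N)$. Averaging (3) over $\rho\sim\nu_i$ yields

$$(1-\theta)\,\mathbb E_{\rho\sim\nu_i} C_\rho(y)\le(1+\theta)\,C_{\pi_i}(y)+\frac{2\ln(4N)}\theta .$$

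Divide by $1-\theta$, and use $(1+\theta)/(1-\theta)\le1+4\theta$ and $1/(1-\theta)\le2$. □

**Proposition 2.** Put $D=K+1$, $\lambda=\ln(D|V|)>1$, and $B=14\lambda/\varepsilon$. Define a smoothed score and edge lengths by

$$\widetilde q(a\mid x)=\Big(1-\frac1D\Big)q(a\mid x)+\frac1{D|V|},\qquad \mathrm{len}(x,xa)=\ln\frac1{\widetilde q(a\mid x)}+\frac1D .$$

Lengths add along paths. Call the empty prefix a *cut*. Recursively, call a prefix a cut if its distance from the nearest cut among its proper ancestors is at least $B$.

Let $c'$ be budget $K$ with the added requirement that no non-root node of a tree be a cut. This cost satisfies (1). Our proposer is a planner for $(q,c')$.

*Running time.* The *region* of a cut $x$ consists of the extensions of $x$ in $\mathcal X$ that are reached without entering another cut. Its nodes have distance less than $B$ from $x$. Summing over all extensions $u$ of $x$ gives

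$$\sum_u e^{-\mathrm{len}(x,u)}\le\sum_{j\ge0}e^{-j/D}\le D+1 .$$

A region therefore has at most $(D+1)e^B=(K|V|)^{O(1/\varepsilon)}$ nodes. Its tolls depend only on the region.

Let $W(u,k)$ be the largest credit of a tree at $u$ that lies in the region and has at most $k$ nodes. Set $W(u,0)=0$, and set $W(u,k)=0$ for $u$ outside the region. For $u$ in the region and $1\le k\le D$,

$$W(u,k)=\delta(u)+\max_{\sum_ak_a\le k-1}\ \sum_aq(a\mid u)\,W(ua,k_a),$$

where $\delta(u)$ is determined by $W(u,D)=1$. Adding the children one at a time computes these values, and the maximizing trees, in $O(|V|K^2)$ operations per node.

*Number of cuts.* A pass emits at most $D$ tokens, so $\mathbb E_p|y|\le D\cdot\mathrm{OPT}$. Given its root, a pass of an optimal proposer has at most $D|V|$ outcomes, and the outcomes determine the text. The chain rule for entropy therefore gives $\mathrm{Ent}(p)\le\lambda\,\mathrm{OPT}$.

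Apply Lemma 2 with $Q=\widetilde q_x$ and $R=p_x/\widetilde q_x\le e^\lambda$. Since $h^2(q_x,\widetilde q_x)\le\Vert q_x-\widetilde q_x\Vert_1\le2/D$, we obtain

$$\mathrm{KL}(p_x\Vert\widetilde q_x)\le(2+\lambda)\,h^2(p_x,\widetilde q_x)\le(2+\lambda)\big(2h^2(p_x,q_x)+4/D\big).$$

The expected total length of the edges of $y$ is thus

$$\frac{\mathbb E_p|y|}D+\mathrm{Ent}(p)+\mathrm{KL}(p\Vert\widetilde q)\le(1+\lambda)\mathrm{OPT}+(2+\lambda)(2H+4\,\mathrm{OPT})\le14\lambda(\mathrm{OPT}+H).$$

Consecutive cuts are at distance at least $B$. The expected number of nonempty cuts along $y$ is therefore at most $\varepsilon(\mathrm{OPT}+H)$.

*Number of passes.* Let $\pi$ be optimal for $p$ at budget $K$. Define $\pi'(x)$ as the part of the live tree $S^\pi(x)$ that is reached from $x$ without entering a further cut. This proposer is $c'$-admissible, and it starts a pass only where $\pi$ does or at a cut. The optimum for $c'$ thus satisfies

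$$\mathrm{OPT}'\le(1+\varepsilon)\mathrm{OPT}+\varepsilon H\le2\,\mathrm{OPT}+H .$$

By Theorem 2 for $c'$, the planner's expected number of passes is at most

$$\mathrm{OPT}'+7\sqrt{\mathrm{OPT}'\cdot H}+24H\le(1+\varepsilon)\mathrm{OPT}+10\sqrt{\mathrm{OPT}\cdot H}+32H. \qquad\square$$
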